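# Memoryless CSMA for Multi-Hop Networks with End-to-End Deadlines: Load Guarantees under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multi-hop wireless network in which two links conflict when they share a node. Every slot opens with a fresh race between independent exponential backoff counters, under ideal carrier sensing. Singh, Kumar and Modiano proposed this protocol for traffic with end-to-end deadlines, and assumed that its rates can be tuned to any bandwidth allocation. We ask which allocations it can actually provide.

We prove that suitable rates exist whenever every node has load below $2/3$. No larger constant holds, even for a centralized scheduler. Suitable rates also exist whenever the node loads $x(v)$ are below one and the load between each pair of nodes satisfies $x_{uv}<(1-x(u))(1-x(v))$.

As the traffic and the number of sub-channels grow in proportion, the protocol therefore attains any fraction below $\max\{2/3,\,1-\sqrt{\mu}\}$ of the optimal timely throughput. Here $\mu$ is the largest pair load in an optimal allocation. Full optimality fails: on a ring of nine nodes, a fixed fraction is lost for every choice of rates.

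The rates depend on the load, and we prove their existence without an efficient algorithm. For $\mu\le 1/2$ we also give closed-form backoff laws, generally not exponential, that miss at most a fraction $\sqrt{8\mu\ln(1/\mu)}$ of the total requested bandwidth.

## I. Introduction

A packet with a deadline needs bandwidth during the few slots in which it is alive. The usual CSMA algorithms reach the whole capacity region [3], [4], but they keep a schedule from one slot to the next, and a link can be shut out for long periods.

Singh, Kumar and Modiano [1] therefore use a protocol with no memory, called CSMA-$r$. In each slot and on each sub-channel, link $\ell$ draws an exponential counter of rate $r_\ell$. When the counter expires, the link takes the sub-channel unless a conflicting link already has it. They combine this protocol with packet-level routing and state that the combination is asymptotically optimal [1, Theorem 3]. Their proof assumes that every bandwidth allocation arises from some $r$.

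This assumption asks a great deal. A time-sharing schedule makes a coordinated random choice across the network. CSMA-$r$ has one parameter per link, no shared randomness, and no way to undo a poor early choice. Under primary interference it produces a maximal matching, and maximal matchings in general guarantee only half of the capacity.

We study the allocations that CSMA-$r$ can provide under primary interference, which is the model simulated in [1]. The assumption turns out to be false. Nevertheless, the protocol has the same worst-case node-load threshold as a centralized scheduler, and it is nearly optimal when traffic is spread over many links.

## II. Contributions and Past Works

The access probabilities of CSMA-$r$ have no convenient formula, so we do not try to invert them. In Section IV we show that if no race provides *at least* a given load on every link, then some race on a nonempty set of links provides *at most* that load. It then suffices to prove that no race leaves too many nodes idle.

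We prove two such bounds, for all graphs and all rates. Section V shows that some node is always busy with probability at least $2/3$, which gives the sharp node-load threshold. Section VI shows that the idle probabilities $q_v$ and the matching $M$ satisfy $\sum_{uv}q_uq_v\le \mathbb E|M|$, which gives the product condition. Section VII derives the timely throughput guarantee and the nine-node counterexample. Section VIII gives the closed-form backoff laws.

The centralized benchmarks come from edge colouring. By Shannon's theorem [15], node loads up to $2/3$ can be scheduled. By Vizing's theorem [16], every edge of a simple graph of maximum degree $d$ can receive a share $1/(d+1)$. We show that CSMA-$r$ reaches the first threshold and can provide a share $1/(d+\sqrt d+1)$.

For arbitrary topologies under primary interference, the guarantees we know for schemes that rebuild the schedule by contention in each slot are at most $1/2$. These include the constant-time schemes of [5]–[7]; see [8] for greedy maximal matching. The constant-time schemes adapt to queue lengths and account for collisions, whereas we assume known loads and ideal sensing. Our improvement concerns the size of the guaranteed region.

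Li and Negi [9] obtain the full region with random priorities, but draw the priority vector jointly for all links. Exponential races have been analysed on complete interference graphs [10], and with equal rates on lines and rings [11]. Fairfax-Ball [12] studies a different inverse problem, choosing rates that make all maximal independent sets equally likely, on graphs with at most five vertices.

With equal rates, the race is the random greedy matching algorithm. Bennett and Bohman [13] show that it covers all but a fraction $d^{-1/2+o(1)}$ of a $d$-regular graph when $d$ exceeds every fixed power of the logarithm of the number of nodes. We need a guarantee for each link, with unequal loads and no restriction on network size. Blikstad, Svensson, Vintan and Wajc [14] match each edge with probability $1/(d+O(d^{3/4}\log^{1/2}d))$. Their model is incomparable with ours: the graph arrives online, but the acceptance probabilities may depend on the execution so far.

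## III. System Description

*Network and Interference:* The network has a finite node set $V$ and a set $\mathcal E$ of directed links. Two links conflict if they share a node. The capacity region $\Lambda$ is the convex hull of the indicator vectors of matchings.

A *load* is a vector $x\in\mathbb R_+^{\mathcal E}$. The *pair load* $x_{uv}$ is the total over the links between $u$ and $v$, in both directions. The *node load* is $x(v)=\sum_u x_{uv}$. Every $x\in\Lambda$ has $x(v)\le1$.

*Channel Access:* Given $r\in\mathbb R_+^{\mathcal E}$, each link draws an independent exponential counter of rate $r_\ell$. A counter of rate zero never expires. All nodes start *free*. When the counter of a link expires, the link is accepted if both its endpoints are free, and they become *busy*. As in [1], sensing is instantaneous, contention takes negligible time, and links contend whether or not they hold packets.

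Let $M$ be the resulting matching, and let $S(r)=\{\ell:r_\ell>0\}$. Then $M$ is a maximal matching of $S(r)$. Write

$$p_\ell(r)=\mathbb P(\ell\in M),\qquad q_v(r)=1-\sum_{\ell\ni v}p_\ell(r).$$

A load $x$ is *supported* if $p(r)\ge x$ for some $r$.

Two opposite links behave as a single link with the sum of their rates, and its wins are divided between them in proportion to the rates. Any division of a pair's access probability can thus be obtained. In arguments about channel access we may therefore assume one link $uv$ per pair, so that the links form a simple graph.

*Traffic:* At scale $N$ there are $N$ sub-channels, with an independent race on each in every slot. Flow $f$ generates a $\mathrm{Binomial}(N,A_f)$ number of packets per slot, independently across flows and slots. A packet earns $\beta_f\ge0$ if it is delivered within $\tau$ slots. Link $\ell$ can attempt an integer number $C_\ell\ge1$ of packets on each sub-channel that it holds. Attempts succeed independently, with a probability that depends on the link. The *timely throughput* is the long-run expected reward per slot.

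*The Relaxed Problem:* Let $F(x)$ be the best timely throughput at scale $1$ when interference is ignored and link $\ell$ makes at most $C_\ell x_\ell$ attempts per slot on average. We use the following result of [2]; see also [1, Theorem 1].

> At scale $N$, with average limits $NC_\ell x_\ell$, the optimal value is $NF(x)$. It is attained by treating packets independently, with randomized decisions that depend only on a packet's flow, location and age.

Put $\mathrm{OPT}=\max_{x\in\Lambda}F(x)$. No policy that respects interference exceeds $N\cdot\mathrm{OPT}$.

**Remark 1.** Lemma 3 of [1] takes the access probability of $\ell$ to be $r_\ell$ divided by the total rate of $\ell$ and its conflicting links. This is the probability that $\ell$ expires first among them. It is only a lower bound on $p_\ell(r)$, since an earlier neighbour may itself have been blocked.

With $r=x$, that bound shows that node loads up to $1/2$ are supported. It cannot give a larger constant, because on a $d$-regular graph it assigns at most $1/(2d-1)$ to the link of smallest rate. All our gains come from the wins that it omits.

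## IV. Reduction to a Single Race

The map $p$ is discontinuous at the boundary of the orthant, since a very slow link still takes whatever the others leave. It is continuous in the following restricted sense.

**Lemma 1.** *If $r^k\to r$, then $p_\ell(r^k)\to p_\ell(r)$ for every $\ell\in S(r)$.*

*Proof:* Write the counters as $Z_\ell/r^k_\ell$, using the same standard exponentials $Z_\ell$ for all $k$. Almost surely, for large $k$, the links of $S(r)$ expire before all others and in the same order as under $r$. Bounded convergence gives the claim. ∎

**Lemma 2.** *If $x$ is not supported, then $p(r)\le x$ for some nonzero $r$.*

*Proof:* Give rate zero to the links with $x_\ell=0$ and remove them. For small $\eta>0$, let

$$\Sigma_\eta=\Big\{r:\ \sum_\ell r_\ell=1,\ r_\ell\ge\eta\ \text{for all }\ell\Big\},\qquad y_\ell(r)=\frac{p_\ell(r)}{x_\ell}.$$

Let $\Pi$ be the Euclidean projection onto $\Sigma_\eta$. By Lemma 1 and Brouwer's theorem, the map $r\mapsto\Pi(r-y(r))$ has a fixed point $r^\eta\in\Sigma_\eta$. By the defining property of the projection,

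$$\langle y(r^\eta),\,s-r^\eta\rangle\ge0\qquad\text{for all }s\in\Sigma_\eta .$$

So $r^\eta$ minimizes the linear function $\langle y(r^\eta),\cdot\rangle$ on $\Sigma_\eta$. Every link with $r^\eta_\ell>\eta$ must then attain $\min_j y_j(r^\eta)$. This minimum is less than $1$, because $x$ is not supported. Hence

$$r^\eta_\ell>\eta\quad\Longrightarrow\quad p_\ell(r^\eta)<x_\ell. \tag{1}$$

Let $\eta\to0$ along a sequence for which $r^\eta\to r$. Then $\sum_\ell r_\ell=1$. For $\ell\in S(r)$, (1) and Lemma 1 give $p_\ell(r)\le x_\ell$. For the other links, $p_\ell(r)=0$. ∎

**Remark 2.** The fixed-point step is the standard existence argument for variational inequalities. Restricting attention to the worst-served links parallels the local pooling argument of Dimakis and Walrand [17]. That argument must handle arbitrary mixtures of maximal schedules. Lemma 2 leaves a single race with independent counters, and this independence is what lets us pass $1/2$.

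We also need the alternating-path property of greedy matching, familiar from [18], [19]. Fix a finite sequence of links, with repetitions allowed. Starting from a set $A$ of free nodes, scan the sequence and accept each link whose endpoints are both free. Let $\Gamma(A)$ be the final free set.

**Lemma 3.** *If $A$ and $A'$ differ in exactly one node, then so do $\Gamma(A)$ and $\Gamma(A')$.*

*Proof:* It suffices to check one step. Let $A'=A\cup\{w\}$ with $w\notin A$. The two scans act identically unless the link is $wz$ with $z\in A$. In that case the new sets are $A$ and $A\setminus\{z\}$. ∎

## V. Node Loads below Two Thirds

**Lemma 4.** *For every nonzero $r$, some node has $q_v(r)\le1/3$.*

*Proof:* Work in the graph $S(r)$, and suppose that $q_v>1/3$ for all $v$. At most one node of a triangle ends free, so the three idle probabilities of a triangle sum to at most $1$. The graph therefore has no triangle.

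Choose a node $v$ whose incident links have the largest total rate, and scale time so that this total is $1$. Let $u_1,\dots,u_d$ be its neighbours and put $a_i=r_{vu_i}>0$. Thus $\sum_i a_i=1$.

Run a second race with the same counters, in which $v$ is busy from the start. Let $\tau_i\in(0,\infty]$ be the time at which $u_i$ becomes busy in this race. The two races accept the same links until $v$ is matched. Hence $v$ ends free in the original race exactly when the counter of $vu_i$ exceeds $\tau_i$ for every $i$. These counters are independent of the second race, so

$$q_v=\mathbb E\exp\Big(-\sum_i a_i\tau_i\Big). \tag{2}$$

Let $\sigma_i$ be the earliest counter among the links at $u_i$ other than $vu_i$, with $\sigma_i=\infty$ if there are none. Then $\sigma_i\le\tau_i$, and $\sigma_i$ is exponential with rate at most $1-a_i$. Since there is no triangle, the $\sigma_i$ involve disjoint sets of links and are independent. The variable $W=\exp(-\sum_i a_i\sigma_i)$ therefore satisfies

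$$\mathbb EW\le\prod_i(1-a_i),\qquad \mathbb EW^2\le\prod_i\frac{1-a_i}{1+a_i}\le e^{-2}. \tag{3}$$

The last step uses $(1-a)/(1+a)\le e^{-2a}$ on $[0,1]$. If $d\le2$, then (2) and (3) give $q_v\le1/4$, a contradiction.

Now let $d\ge3$, and let $X$ count the neighbours of $v$ that end free in the original race. If $v$ ends free, then $X=0$. Otherwise $X\le d-1$. Hence

$$X\le\mathbf 1\{v\text{ ends busy}\}+(d-2)\,\mathbf 1\{X\ge2\}.$$

Taking expectations gives $d/3<2/3+(d-2)\,\mathbb P(X\ge2)$, so $\mathbb P(X\ge2)>1/3$.

By Lemma 3, the final free sets of the two races differ in one node. Whenever $X\ge2$, some $u_i$ therefore ends free in the second race, and $\tau_i=\infty$. So the event $B$ that all $\tau_i$ are finite has probability less than $2/3$. By (2), (3) and the Cauchy–Schwarz inequality,

$$q_v\le\mathbb E[W\mathbf 1_B]\le\sqrt{\frac{2}{3e^2}}<\frac13 .$$

This is again a contradiction. ∎

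**Theorem 1.** *Under primary interference, every load with $x(v)<2/3$ for all $v$ is supported by CSMA-$r$. The constant $2/3$ cannot be increased for any scheduler.*

*Proof:* If $x$ were not supported, Lemma 2 would give a nonzero $r$ with $q_v(r)\ge1-x(v)>1/3$ for all $v$. This contradicts Lemma 4.

On a triangle only one link is active at a time, so equal link loads above $1/3$ lie outside $\Lambda$. This proves sharpness. ∎

## VI. Nearly Full Nodes with Lightly Loaded Links

The two ends of a link never both end free. If each is often free, they must be negatively correlated. We show that the total negative correlation is limited: each accepted link contributes at most one unit.

For use in Section VIII, we allow the counter of link $\ell$ to have a continuous hazard rate $r_\ell(t)$, and we stop the race at a finite time $T$. Let $A_t$ be the free set at time $t$. Let $m$ be the expected number of links accepted by time $T$, and put

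$$K_{uv}=\mathrm{Cov}\big(\mathbf 1\{u\in A_T\},\,\mathbf 1\{v\in A_T\}\big).$$

Set $\kappa=1/2$ if the network is bipartite and $\kappa=1$ otherwise. We write $z^\pm=\max\{\pm z,0\}$.

**Lemma 5.** *With sums over the links $uv$,*

$$\sum_{uv}K_{uv}^-\le\kappa m,\qquad \sum_{uv}|K_{uv}|\le2m .$$

*Proof:* Regard each counter as the first point of a Poisson process of intensity $r_\ell(t)$. Letting the link try again at later points changes nothing, because after its first try it has a busy endpoint. Thus $A_t$ is a finite Markov chain that jumps from $A$ to $A\setminus\ell$ at rate $r_\ell(t)$, for each link $\ell\subseteq A$. In particular,

$$m=\int_0^T\mathbb E\sum_{\ell\subseteq A_t}r_\ell(t)\,dt. \tag{4}$$

Let $\Phi_t(A)\in\mathbb R^V$ be the expected indicator vector of $A_T$ when the chain starts from $A$ at time $t$. Put

$$D_{t,\ell}(A)=\Phi_t(A\setminus\ell)-\Phi_t(A).$$

Run the chains from $A$ and $A\setminus\ell$ on the same Poisson points. Two applications of Lemma 3 give

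$$\|D_{t,\ell}(A)\|_1\le2. \tag{5}$$

The backward equation is $\partial_t\Phi_t(A)=-\sum_{\ell\subseteq A}r_\ell(t)D_{t,\ell}(A)$. When we differentiate $\mathbb E[\Phi_t(A_t)\Phi_t(A_t)^{\mathsf T}]$, the terms linear in $D$ cancel, leaving

$$\frac{d}{dt}\,\mathbb E\big[\Phi_t(A_t)\Phi_t(A_t)^{\mathsf T}\big]=\mathbb E\sum_{\ell\subseteq A_t}r_\ell(t)\,D_{t,\ell}(A_t)D_{t,\ell}(A_t)^{\mathsf T}.$$

The vector $\Phi_T(A_T)$ is the indicator of $A_T$, and $\Phi_0(V)$ is its mean. Integration gives

$$K=\int_0^T\mathbb E\sum_{\ell\subseteq A_t}r_\ell(t)\,D_{t,\ell}(A_t)D_{t,\ell}(A_t)^{\mathsf T}\,dt. \tag{6}$$

By (4) and (6), it suffices to prove the two bounds for each matrix $DD^{\mathsf T}$, with $1$ in place of $m$. The graph is simple, so (5) gives

$$\sum_{uv}|D_uD_v|\le\tfrac12\|D\|_1^2\le2,\qquad \sum_{uv}(D_uD_v)^-\le\|D^+\|_1\,\|D^-\|_1\le1 .$$

Suppose the network is bipartite. Let $a^\pm$ and $b^\pm$ be the sums of $D^\pm$ over the two sides. Every link removes one node from each side, so $a^+-a^-=b^+-b^-$. Together with (5), this gives $a^++b^-=a^-+b^+\le1$. Hence

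$$\sum_{uv}(D_uD_v)^-\le a^+b^-+a^-b^+\le\tfrac14+\tfrac14 .\qquad ∎$$

**Theorem 2.** *Under primary interference, a load $x$ is supported by CSMA-$r$ if $x(v)<1$ for all $v$ and*

$$\kappa\,x_{uv}<\big(1-x(u)\big)\big(1-x(v)\big)\qquad\text{for every pair }uv. \tag{7}$$

*Proof:* Apply Lemma 5 with constant rates $r$ and let $T\to\infty$. For $uv\in S(r)$, the two ends never both remain free, so $K_{uv}\to-q_uq_v$. Every race therefore satisfies

$$\sum_{uv\in S(r)}q_u(r)\,q_v(r)\ \le\ \kappa\sum_{uv\in S(r)}p_{uv}(r). \tag{8}$$

If $x$ is not supported, take a nonzero $r$ with $p(r)\le x$ from Lemma 2. For each $uv\in S(r)$,

$$q_uq_v\ge\big(1-x(u)\big)\big(1-x(v)\big)>\kappa x_{uv}\ge\kappa p_{uv}.$$

Summing over the nonempty set $S(r)$ contradicts (8). ∎

**Remark 3.** Condition (7) can be checked by the two ends of each link, and it does not involve the size of the network. If every node has at most $d$ neighbours, it holds for the uniform pair load $1/(d+\sqrt d+1)$, since $(\sqrt d+1)^2>d+\sqrt d+1$. This is the Vizing-type bound stated in Section II.

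## VII. Capacity Scaling and Timely Throughput

### A. Performance guarantee

We use the truncation policy of [1, Theorem 2], with the true access probabilities. Call a policy *local* if each node uses only the flows and ages of its own packets and the number of sub-channels its links have won. Put $\beta=\max_f\beta_f$ and $c=2\beta\sum_\ell C_\ell$.

**Lemma 6.** *Suppose that link $\ell$ wins each sub-channel with probability $p_\ell$, independently across sub-channels. For every $x\in[0,1]^{\mathcal E}$, some local policy has timely throughput at least*

$$NF(x)-\beta N\sum_\ell C_\ell\,(x_\ell-p_\ell)^+-c\sqrt N .$$

*Proof:* Let packets follow the rule that attains $F(x)$. If more packets request a link than its sub-channels can carry, discard the surplus. Compare this with a virtual system that uses the same randomness for each packet and discards nothing. The virtual system earns $NF(x)$, and the real requests are a subset of the virtual ones.

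Fix a link $\ell$ and a slot later than $\tau$. The number $Z$ of virtual requests is a sum of independent indicators, one for each potential packet. Hence $\mathrm{Var}\,Z\le\mathbb EZ\le NC_\ell x_\ell$. The number $Y$ of sub-channels won is $\mathrm{Binomial}(N,p_\ell)$. The expected number of discards is at most

$$\begin{aligned}\mathbb E(Z-C_\ell Y)^+&\le(\mathbb EZ-C_\ell\,\mathbb EY)^++\sqrt{\mathrm{Var}\,Z}+C_\ell\sqrt{\mathrm{Var}\,Y}\\&\le NC_\ell(x_\ell-p_\ell)^++2C_\ell\sqrt N .\end{aligned}$$

Each discard loses at most $\beta$. Summing over the links proves the lemma. ∎

**Theorem 3.** *Assume primary interference. Let $x^\star\in\Lambda$ attain $\mathrm{OPT}$, and let $\mu$ be its largest pair load. For every*

$$0<\theta<\max\big\{2/3,\ 1-\sqrt{\kappa\mu}\big\}$$

*there is a vector $r$, independent of $N$, for which CSMA-$r$ and a local policy attain timely throughput at least $\theta N\cdot\mathrm{OPT}-c\sqrt N$.*

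*Proof:* The node loads of $\theta x^\star$ are at most $\theta$. If $\theta<2/3$, Theorem 1 applies. Otherwise $(1-\theta)^2>\kappa\mu$, and Theorem 2 applies. In both cases $p(r)\ge\theta x^\star$ for some $r$.

Admitting each packet with probability $\theta$ shows that $F(\theta x^\star)\ge\theta\cdot\mathrm{OPT}$. Now apply Lemma 6. ∎

### B. A network on which every choice of rates loses

Take a directed ring of nine nodes, with reliable links and $C_\ell=1$. Give each link its own one-hop flow, with $A_f=4/9$, $\beta_f=1$ and any deadline that permits a transmission. Averaging the nine rotations of a four-link matching gives each link the share $4/9$. Thus $\mathrm{OPT}=4$.

**Theorem 4.** *On this network there is $\varepsilon>0$ such that, for every $r$, every $N$ and every packet policy, the timely throughput under CSMA-$r$ is at most $(4-\varepsilon)N$.*

*Proof:* The timely throughput is at most $N\sum_\ell\min\{p_\ell(r),4/9\}$. Suppose this sum tends to $4$ along a sequence $r^k$. A matching has at most four links, so $p_\ell(r^k)\to4/9$ for every $\ell$.

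Rescaling the rates does not change $p$. We may therefore assume that $r^k\to r$ with $\sum_\ell r_\ell=1$. By Lemma 1, $p_\ell(r)=4/9$ for every $\ell\in S(r)$.

Suppose $S(r)$ is not the whole ring. Then it contains a link $uv$ that is the only link of $S(r)$ at $u$. By maximality, $v$ always ends busy. But its links have total access probability at most $8/9$, a contradiction.

Suppose $S(r)$ is the whole ring. Then $\mathbb E|M|=4$. But every third link forms a maximal matching of size three, and these three links expire first with positive probability. So $\mathbb E|M|<4$, again a contradiction. ∎

**Remark 4.** Theorem 4 shows that Theorem 3 of [1] does not hold as stated. The conclusion is the same if access is modelled by the smaller probabilities of Remark 1.

Theorems 3 and 4 place the worst-case asymptotic efficiency of optimally tuned CSMA-$r$ in $[2/3,1)$. We do not determine its value, since Theorem 1 is sharp only as a statement about node loads. Nor do we know whether the order $\sqrt\mu$ in Theorem 3 is best possible.

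## VIII. Obtaining the Backoff Laws

Lemma 2 gives no efficient way to find $r$, and no useful bound on the ratio of its entries. When pair loads are small there is an explicit alternative. It uses time-varying hazard rates, and it bounds the total shortfall instead of the shortfall of each link.

Let $x(v)\le1$ for all $v$, and let every pair load be at most $\mu\in(0,1/2]$. Put $\delta=\sqrt{2\mu\ln(1/\mu)}$, which is less than $1$, and put $T=1-\delta$. Give each link $\ell$ between $u$ and $v$ an independent counter with hazard rate

$$r_\ell(t)=\frac{x_\ell}{\big(1-t\,x(u)\big)\big(1-t\,x(v)\big)},\qquad0\le t\le T. \tag{9}$$

A link whose counter has not expired by time $T$ stays silent. The rule uses only the loads of the link and of its two ends, and it carries no state between slots.

Dividing by the nominal probabilities that the endpoints are free is a standard device in online rounding; see [14] and the references there. Lemma 5 controls the error made by treating the endpoints as independent.

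**Theorem 5.** *Under primary interference and the assumptions above, the access probabilities of the rule (9) satisfy*

$$\sum_\ell(x_\ell-p_\ell)^+\le\sqrt{8\mu\ln(1/\mu)}\ \sum_\ell x_\ell .$$

The proof is in the Appendix. If the optimal load $x^\star$ has pair loads at most $\mu\le1/2$, then by Lemma 6 the rule (9) attains timely throughput at least

$$N\Big(\mathrm{OPT}-\beta\,\big(\max_\ell C_\ell\big)\sqrt{8\mu\ln(1/\mu)}\,\sum_\ell x^\star_\ell\Big)-c\sqrt N .$$

## Appendix: Proof of Theorem 5

Opposite links have proportional hazard rates, so we merge them as in Section III. Define

$$g_v(t)=1-t\,x(v),\qquad \phi_v(t)=\mathbb P(v\in A_t),\qquad h_v=\frac{\phi_v}{g_v},\qquad \psi_v=\phi_v-g_v,$$

and let $\Psi=\sum_v|\psi_v|$. Note that $x(v)/g_v(t)\le1/(1-t)$.

Let $m$ be the expected number of links accepted by time $T$, and let $K_{uv}(t)$ be the covariance at time $t$. Lemma 5 with horizon $t$ gives

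$$\sum_{uv}r_{uv}(t)\,|K_{uv}(t)|\le\frac{2\mu m}{(1-t)^2}. \tag{10}$$

The probability $p_{uv}(t)$ that $uv$ is accepted by time $t$ satisfies

$$p_{uv}'=r_{uv}\,\mathbb P(u,v\in A_t)=x_{uv}h_uh_v+r_{uv}K_{uv}. \tag{11}$$

*Node errors:* We have $\psi_u'=\sum_v(x_{uv}-p'_{uv})$. Using (11) and the identity $h_uh_v-1=(h_u-1)h_v+(h_v-1)$, we obtain

$$\psi_u'=-\frac{\psi_u}{g_u}\sum_vx_{uv}h_v-\sum_vx_{uv}\frac{\psi_v}{g_v}-\sum_vr_{uv}K_{uv}.$$

The first term can only decrease $|\psi_u|$. Summing over $u$ and using (10), we find that almost everywhere

$$\Psi'\le\frac{\Psi}{1-t}+\frac{4\mu m}{(1-t)^2}.$$

Equivalently, $((1-t)\Psi)'\le4\mu m/(1-t)$. Since $\Psi(0)=0$,

$$\Psi(t)\le\frac{4\mu m}{1-t}\,\ln\frac1{1-t}. \tag{12}$$

*Link shortfalls:* For $a,b\ge0$ we have $1-ab\le|1-a|+|1-b|$. So (11) gives

$$(x_{uv}-p'_{uv})^+\le x_{uv}\Big(\frac{|\psi_u|}{g_u}+\frac{|\psi_v|}{g_v}\Big)+r_{uv}|K_{uv}| .$$

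By (10) and (12),

$$\sum_{uv}(x_{uv}-p'_{uv})^+\le\frac{\mu m}{(1-t)^2}\Big(4\ln\frac1{1-t}+2\Big).$$

Substituting $z=1/(1-t)$, the integral of the right side over $[0,T]$ is

$$\mu m\int_1^{1/\delta}(4\ln z+2)\,dz\ \le\ \frac{4\mu m}{\delta}\ln\frac1\delta\ \le\ \delta m. \tag{13}$$

The last inequality holds because $\delta\ge\sqrt\mu$ and $\delta^2=2\mu\ln(1/\mu)$.

Put $L=\sum_{uv}x_{uv}$. Since $x_{uv}-p_{uv}(T)=\delta x_{uv}+\int_0^T(x_{uv}-p'_{uv})\,dt$, the total shortfall is at most $\delta L+\delta m$.

It remains to bound $m$. By (12) and the last inequality of (13), $\Psi(T)\le\delta m$. Hence

$$2m=\sum_v\big(1-\phi_v(T)\big)\le2(1-\delta)L+\delta m,$$

which gives $m\le L$. The total shortfall is therefore at most $2\delta L=\sqrt{8\mu\ln(1/\mu)}\,L$. ∎
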